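\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\top}
\newcommand{\Bz}{\mathcal B_0}
\newcommand{\Mz}{\mathcal M_0}
\newcommand{\G}{\mathcal G}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\re}{Re}

\title{\bfseries Identifiability in Unlinked Linear Regression\\ with Dependent Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{unlinked linear regression} (ULR), covariates and responses are sampled separately, so the regression vector must be recovered from the law of a single linear form. The general identifiability theorems available for this model require independent covariates, up to a linear transformation. We remove this requirement. Suppose that the covariates have all moments and that their joint law lies between two constant multiples of the product of the marginals. We prove that almost every regression vector is identified up to finitely many choices, unless two of the marginals are Gaussian up to a bounded factor. If the convex hull of the support is a polytope, no condition on the dependence is needed, and almost every regression vector is identified exactly up to the linear symmetries of the design. We show that exceptional regression vectors can occur, give a continuity condition under which the solution set is always finite, and describe all possible solution sets for designs with an exponential moment.
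\end{abstract}

\section{Introduction}

Two surveys of the same population often record different variables on different individuals. If one of them contains covariates $X=(X_1,\ldots,X_d)^\T$ and the other a response $Y$, then the two marginal laws can be estimated, but no pair $(X,Y)$ is ever observed. Unlinked linear regression \cite{AB} relates the two laws through the model
\begin{equation}\label{ULR}
Y\eqd\beta_0^\T X+\epsilon ,
\end{equation}
where the noise $\epsilon$ is independent of $X$ and has a known distribution. Before $\beta_0$ can be estimated, one has to know which other vectors satisfy \eqref{ULR}.

Balabdaoui, Slawski and Steffani \cite{BSS} studied this question and connected it with classical characterizations of the Gaussian law. They conjectured that, for independent unit variance covariates of which at most one is Gaussian, a minimal representation determines $\beta_0$ up to signs and permutations. Their positive results concern independent covariates and invertible linear images of these. The other class that they treat, the elliptical one, serves as an example of non-identifiability. Later work on the model estimates the law of $\beta_0^\T X$ \cite{BDD} or adds a linked sample \cite{BC}.

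Covariates such as age, income and education are not independent, and a theory that needs exact independence does not tell us whether ULR can be used with them. In this paper, we show that independence is not needed, provided that a null set of regression vectors is set aside.

There are two main results. Theorem \ref{main} shows that the rule ``at most one Gaussian'' survives when a product law is reweighted by an arbitrary function that is bounded above and away from zero. The word ``Gaussian'' must then be read up to such a reweighting as well, and this is the only change. Theorem \ref{poly} identifies the solution set exactly for a second class of designs, which includes every law whose support has a polytope as its convex hull. For covariates ranging over a box, it gives the conclusion conjectured in \cite{BSS}, for almost every $\beta_0$ and under arbitrary dependence. Theorems \ref{every}--\ref{univ} examine the exceptional regression vectors and the excluded designs. All proofs are in the appendix.

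\section{Problem Statement}

We assume that the characteristic function of $\epsilon$ does not vanish on any interval. By \cite[Lemma 1]{BSS}, the set of vectors compatible with \eqref{ULR} is then
\[
\Bz=\{\beta\in\R^d:\ \beta^\T X\eqd\beta_0^\T X\}.
\]
As in \cite{BSS}, identifiability is called \emph{weak} if $\Bz$ is finite and \emph{strong} if $\Bz=\{\beta_0\}$. A statement holds for \emph{generic} $\beta_0$ if it holds outside the zero set of a nonzero polynomial, which may depend on the law of $X$. The exceptional vectors then lie in a closed set of Lebesgue measure zero.

Throughout, $d\ge2$, and $X$ has moments of all orders and a nonsingular covariance matrix. We write $|\cdot|$ for the Euclidean norm and $\|Z\|_k=(\E|Z|^k)^{1/k}$. Let
\[
m_k(\zeta)=\E(\zeta^\T X)^k\quad(\zeta\in\C^d),\qquad
\Mz=\{\beta\in\R^d:\ m_k(\beta)=m_k(\beta_0)\text{ for all }k\ge1\}.
\]
Then $\Bz\subseteq\Mz$, with equality if $X$ has an exponential moment, that is, if $\E e^{c|X|}<\infty$ for some $c>0$.

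An \emph{invariance field} of $X$ is a nonzero vector $v=(v_1,\ldots,v_d)^\T$ of real homogeneous polynomials of a common degree such that
\begin{equation}\label{field}
v^\T\nabla m_k\equiv0\quad\text{for all }k\ge1 .
\end{equation}
All moments of $\xi^\T X$ stay constant as $\xi$ moves along an integral curve of $v$. For a spherical design, $v(\xi)=(-\xi_2,\xi_1,0,\ldots,0)^\T$ is such a field. The following lemma is standard algebra.

\begin{lemma}\label{alg}
If $X$ has no invariance field, then there are a map $F=(m_{k_1},\ldots,m_{k_d}):\C^d\to\C^d$ and a nonzero polynomial $\Delta$ with the following property. Whenever $\Delta(\zeta)\ne0$, the set $F^{-1}(F(\zeta))$ is finite and the Jacobian of $F$ is nonsingular at each of its points. In particular, $\Mz$ is finite for generic $\beta_0$.
\end{lemma}

\section{The independent case and related work: a review}

Let $X_1,\ldots,X_d$ be i.i.d.\ and non-Gaussian, with all moments. Marcinkiewicz \cite{Mar} proved that every $\beta\in\Bz$ then agrees with $\beta_0$ up to signs and order. Linnik \cite{Lin} studied identically distributed linear forms without moment assumptions; see \cite{KLR} for an account. For independent components with different laws, \cite{BSS} treats scale families, Gamma covariates together with one Gaussian covariate, and the case $d=2$ under a condition on fourth moments.

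These arguments rest on the factorization of the characteristic function or, in terms of cumulants, on the identity $\kappa_k(\beta^\T X)=\sum_j\beta_j^k\kappa_k(X_j)$. An arbitrarily small amount of dependence can introduce mixed cumulants of every order, and the identity is then lost.

Dependence has been considered in neighboring problems. Mesters and Zwiernik \cite{MZ} relax independence in independent component analysis by prescribing zeros in a moment or cumulant tensor, but there the joint law of $d$ linear forms is observed. Shuffled regression \cite{UHV} corresponds to a design with finite support. Basu and Bresler \cite{BB} use moments to recover the viewing angles of a generic planar object from many projections. Gravin et al.\ \cite{GLPR} recover a polytope carrying a polynomial density from moments in known directions. In ULR only one projection is available, and its direction is the unknown.

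\section{The dependent case: results}

\subsection{Bounded dependence and at most one Gaussian}

Two measures $\mu,\nu$ are \emph{comparable}, written $\mu\asymp\nu$, if $C^{-1}\nu\le\mu\le C\nu$ for some finite $C$. We use the same symbol for nonnegative functions. We say that $X$ has \emph{bounded dependence} if its law is comparable to a product measure or, equivalently, to the product of its marginals. A random variable is \emph{nearly Gaussian} if its law is comparable to $\mathcal N(b,\sigma^2)$ for some $b\in\R$ and $\sigma>0$.

\begin{theorem}\label{main}
Suppose that $X$ has bounded dependence and that at most one of its components is nearly Gaussian. Then $X$ has no invariance field. Consequently, $\Bz$ is finite for generic $\beta_0$.
\end{theorem}

The constant $C$ may be arbitrarily large, no smoothness is assumed, and discrete and continuous covariates may be mixed. Bounded dependence holds for the Frank and Plackett copulas with any marginals, and for every density of the form $\exp\{\sum_jf_j(x_j)+B(x)\}$ with a bounded interaction $B$. The condition on the marginals is easy to check. For instance, a variable is not nearly Gaussian if it has an atom, is bounded on one side, or has an exponential or heavier tail.

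Among conditions that are unaffected by shifts and bounded reweighting, the one in Theorem \ref{main} is optimal. Indeed, suppose that two marginals are nearly Gaussian. Replace them by the corresponding Gaussian laws and make all components independent. The new law is comparable to the old one, and after centering, its set $\Bz$ contains an ellipse for generic $\beta_0$.

The proof shows that an invariance field forces $\log\E e^{tX_j}=P_j(t)+O(1)$ on $\R$, with a polynomial $P_j$, for at least two indices $j$. Without the error term, another theorem of Marcinkiewicz \cite{Mar} would give $\deg P_j=2$. His theorem does not apply here, because the error is controlled only for real $t$. We use the field a second time to pass to complex arguments, by means of Bishop's construction of analytic discs \cite{Bis}.

\subsection{Identifiability up to the symmetries of the design}

Let
\[
\G=\{A\in GL_d(\R):\ m_k(A\xi)=m_k(\xi)\text{ for all }\xi\in\R^d,\ k\ge1\}.
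\]
If $X$ has an exponential moment, then $\G=\{A:A^\T X\eqd X\}$, and the points of the orbit $\G\beta_0$ cannot be distinguished. The next theorem gives a condition under which there is no other ambiguity.

\begin{theorem}\label{poly}
Suppose that there are even integers $k_n\to\infty$, numbers $c_n>0$, and vectors $x_1,\ldots,x_r$ spanning $\R^d$ such that
\begin{equation}\label{shape}
c_n^{-1}\|\xi^\T X\|_{k_n}\longrightarrow\max_{1\le i\le r}|\xi^\T x_i|\qquad\text{for every }\xi\in\R^d .
\end{equation}
Then $X$ has no invariance field, $\G$ is finite, and $\Bz\subseteq\Mz=\G\beta_0$ for generic $\beta_0$. In particular, if the convex hull of the support of $X$ is a polytope, then for generic $\beta_0$
\[
\Bz=\{A\beta_0:\ A\in GL_d(\R),\ A^\T X\eqd X\}.
\]
\end{theorem}

The last statement involves nothing but the convex hull of the support. Note that the endpoints of the range of $\beta_0^\T X$ reveal the projections of only two vertices. The remaining vertices enter the proof through complex values of $\beta$. The maximum principle argument used there is modeled on the growth theory of Fourier--Laplace transforms; see \cite[Section 16.3]{Hor} and \cite{Wie}.

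\begin{corollary}\label{signs}
Let the components of $X$ have unit variance. Suppose that either
\begin{itemize}
\item[(i)] the convex hull of the support of $X$ is a product of bounded intervals, or
\item[(ii)] $X$ has bounded dependence, and there is $a\ge1$ such that $k^{-a}\|X_j\|_k$ has a limit in $(0,\infty)$ as $k\to\infty$, for every $j$.
\end{itemize}
Then a generic $\beta_0$ is identifiable up to signs and permutations. If, in addition, the $2d$ variables $\pm X_1,\ldots,\pm X_d$ have pairwise different moment sequences, then a generic $\beta_0$ is strongly identifiable.
\end{corollary}

\noindent\emph{Examples.}
\begin{itemize}
\item[1.] Join bounded marginals by any copula with full support, such as a nonsingular Gaussian or $t$ copula. After scaling, (i) holds, and the condition for strong identifiability involves the marginals only.
\item[2.] Let $X_j\sim\mathrm{Gamma}(\alpha_j,\lambda_j)$ with distinct shapes $\alpha_j$ and any bounded dependence. After scaling, (ii) holds with $a=1$, so a generic $\beta_0$ is strongly identifiable. This should be compared with the result of \cite{BSS} for independent Gamma covariates. Laplace and logistic covariates also have $a=1$.
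\item[3.] Let $U$ have a box as its support, and let $X$ consist of the $U_j$ and some of their interactions $U_iU_j$, $U_iU_jU_l,\ldots$ with distinct indices. The convex hull of the support of $X$ is spanned by the images of the vertices of the box, so Theorem \ref{poly} applies even though $X$ is functionally dependent.
\end{itemize}

\subsection{Exceptional regression vectors}

For bounded covariates, a continuity assumption gives weak identifiability without exceptions.

\begin{theorem}\label{every}
For $j=1,\ldots,d$, let $\nu_j$ be a probability measure on a nondegenerate compact interval $I_j$. Suppose that at each endpoint $e$ of $I_j$,
\[
\nu_j\{x:|x-e|\le y\}\sim c\,y^a\qquad(y\downarrow0)
\]
for some $c>0$ and $a\ge0$ depending on $j$ and $e$. If $X$ has a density with respect to $\nu_1\otimes\cdots\otimes\nu_d$ that is continuous and positive on $I_1\times\cdots\times I_d$, then $\Bz$ is finite for every $\beta_0$.
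\end{theorem}

This covers all positive continuous densities on a closed box. Since $a=0$ is allowed, binary and ordinal covariates may be included. Continuity cannot be weakened to comparability, and the word ``generic'' cannot be removed from Theorems \ref{main} and \ref{poly}.

\begin{theorem}\label{circle}
For some integer $N$, there is a random vector on $[-1,1]^3$ with a density comparable to $\prod_{j=1}^3(1-x_j^2)^N$ such that $\Bz$ contains a circle for some $\beta_0$.
\end{theorem}

\subsection{The possible solution sets}

The simplest designs excluded by Theorems \ref{main} and \ref{poly} are the Gaussian law and the uniform law on a ball. Near either of them, every algebraic pattern of non-identifiability occurs.

\begin{theorem}\label{univ}
Let $f_0$ be the standard Gaussian density or the uniform density on the unit ball. Let $p_1,\ldots,p_L$ be real homogeneous polynomials and let $\delta\in(0,1)$. There is a design with a density $f$ satisfying $|f-f_0|\le\delta f_0$ such that, for all $\beta_0$,
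\begin{equation}\label{pattern}
\Bz=\{\beta:\ |\beta|=|\beta_0|,\ p_l(\beta)=p_l(\beta_0)\text{ for }l=1,\ldots,L\}.
\end{equation}
Conversely, if $X$ has an exponential moment and is normalized by $\E XX^\T=I$, then there are homogeneous polynomials $p_1,\ldots,p_L$ such that \eqref{pattern} holds for all $\beta_0$.
\end{theorem}

For example, take $d=3$ and the single polynomial $\xi_1^4+\xi_2^4+\xi_3^4$. Then $\Bz$ is a curve for generic $\beta_0$, although $\G$ is finite. Non-identifiability therefore need not come from a linear symmetry, and this is why \eqref{field} must allow fields of every degree.

\subsection{Consequence for estimation}

Suppose that $\epsilon$ has all moments and that we observe $n$ i.i.d.\ copies of $X$ and $n$ i.i.d.\ copies of $Y$. Let $\widehat m_k$ be the empirical version of $m_k$. Define $\widehat y_0=1$ and then $\widehat y_k$ recursively by $n^{-1}\sum_iY_i^k=\sum_{l=0}^k\binom kl\widehat y_l\,\E\epsilon^{k-l}$. Let $\widehat\beta$ minimize $\sum_{k\le K}(\widehat m_k(\beta)-\widehat y_k)^2$ over a fixed compact set containing $\beta_0$.

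\begin{corollary}\label{rate}
Under the assumptions of Theorem \ref{main} or Theorem \ref{poly}, there is a $K$, depending only on the law of $X$, such that for generic $\beta_0$ the distance from $\widehat\beta$ to the finite set $\Mz$ is $O_P(n^{-1/2})$.
\end{corollary}

\section{Discussion}

We have shown that generic identifiability in ULR does not require independence. Under bounded dependence, Gaussian marginals remain the only obstruction, and when the support spans a polytope, only the symmetries of the design stand in the way of strong identifiability. The conjecture in \cite{BSS} concerns independent covariates and every $\beta_0$ with a minimal representation, and we have not addressed it in that form. Theorem \ref{circle} shows that under dependence some regression vectors have to be excluded.

We close with two questions. Can the size of $\Bz$ in Theorem \ref{main} be bounded, for generic $\beta_0$, in terms of $d$ alone? And does Theorem \ref{main} extend to Gaussian copulas with arbitrary unbounded marginals?

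\section*{Appendix: Proofs}

The letter $C$ denotes finite constants that may change from line to line. We write $M(\zeta)=\E e^{\zeta^\T X}$ whenever this expectation exists.

\subsection*{Proof of Lemma \ref{alg}}

Consider the span of the vectors $\nabla m_k$ over the field of real rational functions. If its dimension is less than $d$, some nonzero rational vector $v$ satisfies \eqref{field}. Clear denominators. Since each $\nabla m_k$ is homogeneous, any nonzero homogeneous part of $v$ is an invariance field.

Hence the dimension is $d$, and some $F=(m_{k_1},\ldots,m_{k_d})$ has Jacobian determinant $J\not\equiv0$. The Zariski closure of $F(\{J=0\})$ has dimension less than $d$, so it lies in the zero set of a nonzero polynomial $q$. Put $\Delta=q\circ F$. This polynomial is nonzero because the image of $F$ has interior points. If $\Delta(\zeta)\neq0$, then $J$ has no zero on $F^{-1}(F(\zeta))$. This algebraic set therefore consists of isolated points and is finite. \qed

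\subsection*{Proof of Theorem \ref{main}}

Suppose that $X$ has an invariance field. We show that at least two components are nearly Gaussian; the theorem then follows from Lemma \ref{alg}.

Sub-vectors inherit bounded dependence. We may therefore replace $X$ by a minimal sub-vector that has an invariance field, and we again call its dimension $d$. We have $d\ge2$, since in dimension one $v\,m_2'\equiv0$ forces $v=0$. Let $v$ be an invariance field of the smallest possible degree $D$. Then, for every $j$,
\begin{equation}\label{trans}
v_j\text{ does not vanish identically on the hyperplane }\{\xi_j=0\}.
\end{equation}
Otherwise, the restriction of $(v_i)_{i\ne j}$ to that hyperplane would satisfy \eqref{field} for $(X_i)_{i\ne j}$, and would vanish by minimality. But then $v/\xi_j$ would be an invariance field of smaller degree.

We prove that every component of this minimal vector is nearly Gaussian. Each step is written for the first component and applies equally to the others. Write $\xi=(t,\eta)\in\R\times\R^{d-1}$, $X=(X_1,X')$ and $v=(v_1,v')$. By \eqref{trans}, after multiplying $v$ by a constant, $v_1$ contains a monomial $\eta^\alpha$ of degree $D$ with coefficient $1$. We also fix $\theta\in\R^{d-1}$ with $v_1(0,\theta)\neq0$.

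\medskip\noindent\emph{Step 1: $X_1$ has an exponential moment.}
Equation \eqref{field} at $\xi=(1,\eta)$ reads
\[
\E\big[\,v(1,\eta)^\T X\,(X_1+\eta^\T X')^{k-1}\big]=0 .
\]
Let $k>D+1$ be even, and extract the coefficient of $\eta^\alpha$. One term is $\E X_1^k$. There is a bounded number of other terms, each of the form $O(k^i)\,\E[X_1^{k-i}(X')^\gamma]$, where $1\le i\le D+1$ and $\gamma$ is a multi-index of order $i$. By bounded dependence and Lyapunov's inequality,
\[
\|X_1\|_k^k\le C\sum_{i=1}^{D+1}k^i\,\E|X_1|^{k-i}\le C\sum_{i=1}^{D+1}k^i\,\|X_1\|_k^{k-i}.
\]
Hence $\|X_1\|_k\le Ck$, which gives an exponential moment. As this holds for all components, the law of $\xi^\T X$ is determined by its moments. It is thus constant along the real integral curves of $v$.

\medskip\noindent\emph{Step 2: $M$ is entire.}
Put $r(Z)=\inf\{r>0:\E e^{|Z|/r}<\infty\}$. Bounded dependence gives $\E e^{\xi^\T X}\asymp\prod_j\E e^{\xi_jX_j}$, and so
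\[
r(\xi^\T X)=\max_j|\xi_j|\,r(X_j)<\infty .
\]
If $r(X_1)>0$, this equals $\xi_1r(X_1)$ near the point $(1,0,\ldots,0)$. There $\xi_1$ would be constant along integral curves, so $v_1$ would vanish on an open set, contrary to \eqref{trans}. Thus $r(X_j)=0$ for all $j$. It follows that $M$ is entire and that $v^\T\nabla M=0$ on $\C^d$. With $\Lambda_j(t)=\log\E e^{tX_j}$, we have
\begin{equation}\label{split}
\log M(\xi)=\sum_{j=1}^d\Lambda_j(\xi_j)+R(\xi),\qquad\xi\in\R^d,
\end{equation}
where $R$ is smooth and bounded.

\medskip\noindent\emph{Step 3: $\Lambda_1$ is a polynomial up to a bounded error.}
Since $v$ is homogeneous, it also annihilates $\xi\mapsto\log M(s\xi)$ for each $s>0$. By \eqref{split},
\begin{equation}\label{scaled}
\sum_{j=1}^dv_j(\xi)\,\partial_j[\Lambda_j(s\xi_j)]=-v(\xi)^\T\nabla[R(s\xi)].
\end{equation}
Choose $\chi\in C_c^\infty(\R^{d-1})$ such that $\int\eta^\alpha\chi=1$ and $\int\eta^\gamma\chi=0$ for all other monomials of degree at most $D$. Then $\int v_1(t,\eta)\chi(\eta)\,d\eta=1$ for every $t$.

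Let $\psi\in L^1[-1,1]$ be orthogonal to all polynomials of degree at most $D+1$, and put $\varphi(t)=\int_{-1}^t\psi$. Then $\varphi(\pm1)=0$, $\sup|\varphi|\le\|\psi\|_{L^1}$, and $\varphi$ is orthogonal to all polynomials of degree at most $D$. Multiply \eqref{scaled} by $\varphi(t)\chi(\eta)$ and integrate over $[-1,1]\times\R^{d-1}$. The terms with $j\ge2$ vanish, because they are polynomials of degree at most $D$ in $t$. Integration by parts in the remaining terms gives
\[
\Big|\int_{-1}^1\Lambda_1(st)\psi(t)\,dt\Big|
=\Big|\int R(s\xi)\operatorname{div}(\varphi\chi v)(\xi)\,d\xi\Big|\le C\|\psi\|_{L^1},
\]
with $C$ independent of $s$ and $\psi$. By the duality between $L^1$ and $L^\infty$, there are polynomials $Q_s$ of degree at most $D+1$ such that $|\Lambda_1-Q_s|\le C$ on $[-s,s]$.

We now telescope, as in \cite{Hye}. Since $|Q_{2s}-Q_s|\le2C$ on $[-s,s]$, the coefficient of $t^i$ in $Q_{2s}-Q_s$ is $O(s^{-i})$. For $i\ge1$ and $s=1,2,4,\ldots$, the coefficient of $t^i$ in $Q_s$ is therefore $a_i+O(s^{-i})$ for some $a_i$. The constant coefficient is bounded, because $\Lambda_1(0)=0$. With $P_1(t)=\sum_{i=1}^{D+1}a_it^i$, we obtain
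\begin{equation}\label{polyapprox}
\sup_{t\in\R}|\Lambda_1(t)-P_1(t)|<\infty .
\end{equation}
As $X_1$ is nondegenerate, $\Lambda_1(t)+\Lambda_1(-t)$ is unbounded. Moreover, $\Lambda_1(t)\ge t\,\E X_1$. Hence the degree $p$ of $P_1$ is even and at least $2$, and $a_p>0$.

\medskip\noindent\emph{Step 4: $p=2$.}
Let $P(\xi)=\sum_jP_j(\xi_j)$. If $\xi$ and $\tilde\xi$ lie on the same real integral curve of $v$, then $M(s\xi)=M(s\tilde\xi)$ for all real $s$. By \eqref{split} and \eqref{polyapprox}, $P(s\xi)-P(s\tilde\xi)$ is a bounded polynomial in $s$. It vanishes at $s=0$, and hence identically. Thus $v^\T\nabla P=0$, and the entire function $H=Me^{-P}$ satisfies
\begin{equation}\label{H}
v^\T\nabla H=0\ \text{ on }\C^d,\qquad H\asymp1\ \text{ on }\R^d .
\end{equation}
For $z\in\C$ and real $\eta$ we have $|M(z,\eta)|\le M(\re z,\eta)$, so that
\begin{equation}\label{ridge}
\log|H(z,\eta)|\le C+P_1(\re z)-\re P_1(z),\qquad z\in\C,\ \eta\in\R^{d-1}.
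\end{equation}

Starting from a complex point $(z,\eta)$ near $(0,\theta)$, follow the holomorphic differential equation $d\eta/dz=v'(z,\eta)/v_1(z,\eta)$ until the first coordinate is zero. The endpoint has the form $(0,\eta+z\Psi(z,\eta))$, where $\Psi$ is holomorphic near $(0,\theta)$ and has real Taylor coefficients at that point. By \eqref{H} and the homogeneity of $v$, in a fixed neighborhood of $(0,\theta)$,
\begin{equation}\label{flow}
H(sz,s\eta)=H\big(0,\,s(\eta+z\Psi(z,\eta))\big)\qquad\text{for all }s>0 .
\end{equation}

Let $\mathcal W$ be the real Banach algebra of series $f(\phi)=\sum_{k\in\mathbb Z}f_ke^{ik\phi}$ with real coefficients and norm $\sum_k|f_k|<\infty$. Define
\[
Sf=\sum_{k<0}f_k\,(e^{ik\phi}+e^{-ik\phi}).
\]
The operator $S$ has norm at most $2$, the function $Sf$ is real-valued, and $f-Sf$ has no negative frequencies. The Taylor series of $\Psi$ defines a bounded Lipschitz map from a small ball around $(0,\theta)$ in $\mathcal W^d$ into $\mathcal W^{d-1}$. Hence, for any $z\in\mathcal W$ of sufficiently small norm, the map
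\[
\eta\longmapsto\theta-S[z\Psi(z,\eta)]
\]
is a contraction of a small closed ball around $\theta$ in $\mathcal W^{d-1}$. Its fixed point $\eta$ is real-valued, and
\[
\eta+z\Psi(z,\eta)=\theta+(I-S)[z\Psi(z,\eta)]
\]
has no negative frequencies. This function is thus the boundary value of a map $\Phi$ that is holomorphic on the unit disc and continuous on its closure. Since all Fourier coefficients are real, $\Phi(0)\in\R^{d-1}$.

The function $\log|H(0,s\Phi(\cdot))|$ is subharmonic. Using \eqref{H}, \eqref{flow} and \eqref{ridge} in turn, we get
\begin{align*}
-C\le\log H(0,s\Phi(0))&\le\frac1{2\pi}\int_{-\pi}^{\pi}\log|H(sz(\phi),s\eta(\phi))|\,d\phi\\
&\le C+\frac1{2\pi}\int_{-\pi}^{\pi}\big[P_1(s\re z(\phi))-\re P_1(sz(\phi))\big]\,d\phi .
\end{align*}
Dividing by $a_ps^p$ and letting $s\to\infty$ yields
\begin{equation}\label{key}
\int_{-\pi}^{\pi}\big[(\re z)^p-\re(z^p)\big]\,d\phi\ge0 .
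\end{equation}
By homogeneity, \eqref{key} holds for every $z\in\mathcal W$. Apply it to the Fej\'er means of the function that equals $e^{2\pi i/p}$ on $(0,\pi)$ and $e^{-2\pi i/p}$ on $(-\pi,0)$. These have real coefficients and converge boundedly almost everywhere. In the limit, $\cos^p(2\pi/p)\ge1$, and therefore $p=2$.

\medskip\noindent\emph{Step 5: $X_1$ is nearly Gaussian.}
Rescale the components, transforming $v$ and $\theta$ accordingly, so that $P_j(t)=t^2/2+b_jt$ for all $j$. Define the measures
\[
g(dx)=e^{|x|^2/2}\,\mathbb P(X-b\in dx),\qquad g_j(dy)=e^{y^2/2}\,\mathbb P(X_j-b_j\in dy).
\]
We must show that $g_1$ is comparable to Lebesgue measure. We know that $g\asymp g_1\otimes\cdots\otimes g_d$ and that
\begin{equation}\label{heat}
H(\xi)=\int e^{-|x-\xi|^2/2}g(dx)\asymp1,\qquad
\int e^{-(y-t)^2/2}g_j(dy)=e^{\Lambda_j(t)-P_j(t)}\asymp1 .
\end{equation}
Consequently, uniformly in $\eta\in\R^{d-1}$ and in nonnegative $f\in C_c(\R)$,
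\begin{equation}\label{slice}
\int f(x_1)\,e^{-|x'-\eta|^2/2}\,g(dx)\asymp\int f\,dg_1 .
\end{equation}

By \eqref{heat}, the $g$-measure of unit balls is uniformly bounded. Along some sequence $s\to\infty$, the translates of $g$ by $-s(0,\theta)$ therefore converge vaguely to a measure $g_\infty$ with the same property, and integrals of continuous functions with Gaussian decay converge too. These translations leave the first coordinate unchanged, so \eqref{slice} also holds with $g_\infty$ in place of $g$. Moreover, $H(\xi+s(0,\theta))$ converges, together with its gradient, to $H_\infty(\xi)=\int e^{-|x-\xi|^2/2}g_\infty(dx)$.

Since $s^{-D}v(\xi+s(0,\theta))\to v(0,\theta)$, equation \eqref{H} gives $v(0,\theta)^\T\nabla H_\infty=0$. Convolution with a Gaussian is injective on tempered distributions, so $g_\infty$ is invariant under translation by all multiples of $v(0,\theta)$. This vector has a nonzero first coordinate. Hence \eqref{slice} for $g_\infty$ implies
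\[
\int f(y-u)\,g_1(dy)\asymp\int f\,dg_1,\qquad\text{uniformly in $f$ and }u\in\R .
\]
Integrate against $e^{-u^2/2}du$. The left side becomes $\int f(t)\int e^{-(y-t)^2/2}g_1(dy)\,dt$, which is comparable to $\int f(t)\,dt$ by \eqref{heat}. Thus $g_1$ is comparable to Lebesgue measure, and $X_1$ is nearly Gaussian. The same holds for each of the $d\ge2$ components, which completes the proof. \qed

\subsection*{Proof of Theorem \ref{poly}}

After discarding redundant vectors, we may assume that $\pm x_1,\ldots,\pm x_r$ are the $2r$ distinct vertices of their convex hull. For $\zeta\in\C^d$, put
\[
h(\zeta)=\max_i|\zeta^\T x_i|,\qquad U_i=\{\zeta:\ |\zeta^\T x_i|>|\zeta^\T x_j|\text{ for all }j\ne i\}.
\]
The open set $U_i$ contains real points, since $x_i$ is a vertex. It is connected, since it consists of the nonzero multiples of the convex set $U_i\cap\{\zeta^\T x_i=1\}$. The union of the $U_i$ has full measure in $\C^d$.

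By \eqref{shape}, every $A\in\G$ preserves $h$ on $\R^d$. Hence $A^\T$ permutes the vertices, and $\G$ is finite. Similarly, if $v$ were an invariance field, $h$ would be constant along its real integral curves. Then each $v^\T x_i$ would vanish on $U_i\cap\R^d$, and hence everywhere, giving $v=0$. So Lemma \ref{alg} applies; let $F$ and $\Delta$ be as stated there.

\medskip\noindent\emph{Step 1: the moments determine $h$ at almost every complex point.}
We use the following result \cite[Theorem 4.1.9]{Hor}. Let a sequence of subharmonic functions on a domain be locally uniformly bounded above and not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$, and the pointwise upper limit of this subsequence is at most $u$, with equality almost everywhere.

Consider the subharmonic functions $u_n=k_n^{-1}\log|m_{k_n}|-\log c_n$ on $\C^d$. They are locally uniformly bounded above, since $|m_k(\zeta)|^{1/k}\le\sum_j|\zeta_j|\,\|X_j\|_k$, and they converge to $\log h$ on $\R^d\setminus\{0\}$. For $N\ge3$ and $\omega=e^{2\pi i/N}$, every $w\in\C$ satisfies $|w|\cos(\pi/N)\le\max_l\re(\omega^lw)$. Hence
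\[
|m_k(\zeta)|\le\cos(\pi/N)^{-k}\sum_{l=1}^N\big\|\re(\omega^l\zeta)^\T X\big\|_k^k .
\]
Using \eqref{shape} and $h(\re(\omega^l\zeta))\le h(\zeta)$, and then letting $N\to\infty$, we find $\limsup_nu_n\le\log h$ on $\C^d$.

A subsequential limit $u$ thus satisfies $u\le\log h$ almost everywhere. By the sub-mean value inequality, this holds everywhere on $\C^d\setminus\{0\}$. Also, $u\ge\log h$ at nonzero real points. On $U_i$, the function $u-\log|\zeta^\T x_i|$ is therefore subharmonic and nonpositive, and it attains the value $0$. By the maximum principle it vanishes on $U_i$. So $u=\log h$ almost everywhere. Passing to a further subsequence, we have $u_n\to\log h$ outside a null set $\mathcal Z\subset\C^d$. In particular,
\begin{equation}\label{hinv}
h(\zeta)=h(\zeta')\quad\text{whenever }\zeta,\zeta'\notin\mathcal Z\text{ and }m_k(\zeta)=m_k(\zeta')\text{ for all }k .
\end{equation}

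\medskip\noindent\emph{Step 2: every branch of solutions is linear.}
The algebraic set
\[
V=\{(\zeta,\zeta')\in\C^{2d}:\ m_k(\zeta)=m_k(\zeta')\text{ for all }k\}
\]
has finitely many irreducible components. Those whose first projection is not Zariski dense contribute nothing to $\Mz$ for generic $\beta_0$. Let $W$ be one of the others, so that $\dim W\ge d$.

By Lemma \ref{alg}, the set $\Gamma=\{(\zeta,\zeta'):\Delta(\zeta)\ne0,\ F(\zeta)=F(\zeta')\}$ is a complex manifold of dimension $d$ on which both projections are local biholomorphisms. It contains the nonempty Zariski open subset $W^\circ=W\cap\{\Delta(\zeta)\ne0\}$ of $W$. Hence $\dim W=d$, and $W^\circ$ is open in $\Gamma$. At almost every point of $W^\circ$ both coordinates avoid $\mathcal Z$. By \eqref{hinv} and continuity, $h(\zeta)=h(\zeta')$ on all of $W^\circ$.

Fix $i$. The first projection of $W^\circ$ is constructible and Zariski dense, so it meets $U_i$. The second projection is an open map, and $\bigcup_jU_j$ is dense. There are thus an index $j(i)$ and a nonempty connected open subset of $W^\circ$ on which $\zeta\in U_i$ and $\zeta'\in U_{j(i)}$. On this subset, the holomorphic function $\zeta^\T x_i/\zeta'^\T x_{j(i)}$ has modulus one, so it equals a constant $\omega_i$. By irreducibility,
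\[
\zeta^\T x_i=\omega_i\,\zeta'^\T x_{j(i)}\quad\text{on }W,\qquad i=1,\ldots,r .
\]
The $x_i$ span $\R^d$, so $\zeta=B\zeta'$ on $W$ for a complex matrix $B$. This matrix is invertible because the first projection of $W$ is dense. Comparing dimensions, $W$ is the graph $\{\zeta'=A\zeta\}$ of $A=B^{-1}$.

If $A$ is real, then $A\in\G$. If it is not, then $A\beta_0\notin\R^d$ for generic real $\beta_0$. This proves $\Mz\subseteq\G\beta_0$ for generic $\beta_0$, and the reverse inclusion is clear.

Finally, if the convex hull of the support is a polytope, then \eqref{shape} holds with $c_n=1$ and with its vertices as the $x_i$. Since $X$ is bounded, $\Bz=\Mz$ and $\G=\{A:A^\T X\eqd X\}$. \qed

\subsection*{Proof of Corollary \ref{signs}}

In case (i), Theorem \ref{poly} applies. For $A\in\G$, the map $A^\T$ takes the box onto itself and so permutes the directions of its edges.

In case (ii), let $b_j=\lim_kk^{-a}\|X_j\|_k$ and $h(\xi)=\max_jb_j|\xi_j|$. We claim that $k^{-a}\|\xi^\T X\|_k\to h(\xi)$. Bounded dependence changes this norm by a factor tending to one, so we may assume independence. Conditioning on $X_j$ gives $\|\xi^\T X\|_k\ge|\xi_j|\,\|X_j\|_k-O(1)$, which is the lower bound. For the upper bound, fix $\delta>0$. Then $\E|X_j|^n\le C((1+\delta)b_jn^a)^n$ for all $n\ge0$, with $0^0=1$. For each multi-index $\gamma$ of order $k$,
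\[
\binom k\gamma\prod_j(\gamma_j/k)^{a\gamma_j}\le\binom k\gamma\prod_j(\gamma_j/k)^{\gamma_j}\le1 .
\]
The multinomial formula now gives $\E|\xi^\T X|^k\le C(k+1)^d((1+\delta)k^ah(\xi))^k$, and the claim follows. Theorem \ref{poly} applies, and $A^\T$ permutes the vertices of a cross-polytope, which lie on the coordinate axes.

In both cases, each $A\in\G$ maps the $j$th basis vector to $\lambda_j$ times the $\sigma(j)$th one, for a permutation $\sigma$ and real numbers $\lambda_j$. Then $X_j$ and $\lambda_jX_{\sigma(j)}$ have the same moments. Unit variances force $\lambda_j=\pm1$, and the additional assumption forces $A=I$. \qed

\subsection*{Proof of Theorem \ref{every}}

Suppose that $\Bz$ is infinite. The complex algebraic set $\{\zeta:m_k(\zeta)=m_k(\beta_0)\text{ for all }k\}$ is then infinite, and hence unbounded. Take a sequence $\zeta^{(n)}\to\infty$ in it and a limit point $\zeta$ of $\zeta^{(n)}/|\zeta^{(n)}|$. By homogeneity, $m_k(\zeta)=0$ for all $k\ge1$, that is,
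\begin{equation}\label{null}
M(s\zeta)=1\qquad\text{for all }s\in\C .
\end{equation}
Integrate out the coordinates with $\zeta_j=0$. The density $\rho$ of the remaining ones is still continuous and positive. After multiplying $\zeta$ by a complex scalar, we may thus assume that $\re\zeta_j\ne0$ for all $j$.

Let $e=(e_j)$ be the vertex of the box that maximizes $\re\zeta^\T x$, and let $c_j,a_j$ be the constants belonging to the endpoint $e_j$. On $I_j$ we have $\zeta_j(x_j-e_j)=-\lambda_j|x_j-e_j|$, where $\lambda_j=\pm\zeta_j$ has positive real part. For any $\lambda$ with $\re\lambda>0$, Fubini's theorem and dominated convergence give, as $s\to+\infty$,
\begin{align*}
s^{a_j}\int e^{-s\lambda|x-e_j|}\nu_j(dx)
&=\lambda\int_0^\infty e^{-\lambda y}s^{a_j}\nu_j\{|x-e_j|\le y/s\}\,dy\\
&\longrightarrow c_j\Gamma(a_j+1)\lambda^{-a_j}\ne0 .
\end{align*}
Put $a=\sum_ja_j$. Taking $\lambda=\re\lambda_j$ shows that the complex measures $s^ae^{s\zeta^\T(x-e)}\prod_j\nu_j(dx_j)$ have bounded total variation for large $s$. Their variation outside any neighborhood of $e$ tends to zero. Taking $\lambda=\lambda_j$ and using the continuity of $\rho$, we obtain
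\[
s^ae^{-s\zeta^\T e}M(s\zeta)\longrightarrow\rho(e)\prod_jc_j\Gamma(a_j+1)\lambda_j^{-a_j}\ne0 .
\]
By \eqref{null}, $\re\zeta^\T e=0$. So the maximum of $\re\zeta^\T x$ over the box is zero. The same argument for $-\zeta$ shows that the minimum is zero, which contradicts $\re\zeta\neq0$. \qed

\subsection*{Proof of Theorem \ref{circle}}

For $x\in\R^3$, let $\bar x$ be the mean of its coordinates and let $x^\perp=x-\bar x(1,1,1)^\T$. The double cone
\[
\Omega=\{x:\ |x^\perp|<(1-|\bar x|)/2\}
\]
lies in the cube and is invariant under rotations about the diagonal. On $\Omega$ we have $1-|x_j|\asymp1-|\bar x|$ for all $j$.

On the open cube, put $\ell_j=2x_j/(1-x_j^2)$ and $\tau=1+|\ell|^2$. Then
\begin{equation}\label{ell}
\frac{d\ell_j}{dx_j}=\frac{2(1+\ell_j^2)}{1+x_j^2},\qquad(1+\ell_j^2)^{-1/2}\asymp1-|x_j| .
\end{equation}
There is $\delta>0$ such that $|\ell^\perp|\ge2\delta\sqrt\tau$ outside $\Omega$. Indeed, if $|\ell^\perp|<2\delta\sqrt\tau$ and $\delta$ is small, then $1+y^2\asymp\tau$ for all $y$ between the smallest and the largest $\ell_j$. By \eqref{ell}, $|x_i-x_j|\le C\delta\tau^{-1/2}$ and $1-|x_j|\asymp\tau^{-1/2}$, with absolute constants. Hence $x\in\Omega$ if $\delta$ is small enough. The quadratic form $Q(\xi)=|\xi^\perp|^2-\delta^2\bar\xi^{\,2}$ therefore satisfies $Q(\ell)\ge3\delta^2\tau$ outside $\Omega$.

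Let $w=\prod_j(1-x_j^2)^N$ and $u=w/\tau$. From \eqref{ell},
\[
\nabla\log u=-N\ell+O(\sqrt\tau),\qquad\nabla^2\log u=O(N\tau),
\]
uniformly in $x$ and $N\ge1$. It follows that $u$, extended by zero, is of class $C^2$ on $\R^3$, and that
\[
Q(\nabla)u=w\,\big[N^2Q(\ell)/\tau+O(N)\big].
\]
Fix $N$ large. Then $|Q(\nabla)u|\le Cw$ on the cube, and $Q(\nabla)u\asymp w$ outside $\Omega$. The function $w_0=(1-|\bar x|)^{3N}\mathbf 1_\Omega$ is comparable to $w$ on $\Omega$. For a large constant $A$, we thus have $f=Q(\nabla)u+Aw_0\asymp w$ on the whole cube.

Let $X$ have density proportional to $f$. On the circle $\{\bar\beta=1,\ |\beta^\perp|=\delta\}$ we have $Q(\beta)=0$, so integration by parts gives
\[
\int e^{s\beta^\T x}f(x)\,dx=A\int e^{s\beta^\T x}w_0(x)\,dx,\qquad s\in\R .
\]
By the rotational invariance of $w_0$, the right side is the same for all $\beta$ on the circle. \qed

\subsection*{Proof of Theorem \ref{univ}}

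Choose integers $n_l\ge0$ such that the numbers $\deg p_l+2n_l$ are distinct and at least $3$, and put $q(\xi)=\sum_lp_l(\xi)|\xi|^{2n_l}$. Let $f_1$ be a smooth radial probability density with compact support in the open unit ball. For small $c>0$, the function $f=f_0+c\,q(-\nabla)f_1$ is a probability density with $|f-f_0|\le\delta f_0$. If $M_0(|\xi|)$ and $M_1(|\xi|)$ denote the moment-generating functions of $f_0$ and $f_1$, then for $s\ge0$
\[
M(s\beta)=M_0(s|\beta|)+c\,M_1(s|\beta|)\sum_{l=1}^Ls^{\deg p_l+2n_l}\,|\beta|^{2n_l}\,p_l(\beta).
\]
This function of $s$ depends on $\beta$ only through $|\beta|$ and the $p_l(\beta)$. It also determines them: the coefficient of $s^2$ gives $|\beta|$, and the sum over $l$ then gives each $p_l(\beta)$. This proves \eqref{pattern}.

For the converse, note that $\Bz=\Mz$ and $m_2(\beta)=|\beta|^2$. By Hilbert's basis theorem, finitely many of the polynomials $m_k(\beta)-m_k(\beta_0)$, in the $2d$ variables $(\beta,\beta_0)$, generate the same ideal as all of them. Take the corresponding $m_k$ as the $p_l$. \qed

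\subsection*{Proof of Corollary \ref{rate}}

By Hilbert's basis theorem, we can choose $K\ge\max_ik_i$, with the $k_i$ from Lemma \ref{alg}, such that the equations with $k\le K$ define $\Mz$ for every $\beta_0$. Let $T=(m_1,\ldots,m_K)$ and suppose that $\Delta(\beta_0)\ne0$. Then $\Mz$ is finite, and the derivative of $T$ is injective at each of its points. On any compact set we therefore have
\[
\operatorname{dist}(\beta,\Mz)\le C\,|T(\beta)-T(\beta_0)| .
\]
The coefficients of $\widehat m_k-m_k$ and the differences $\widehat y_k-m_k(\beta_0)$ are $O_P(n^{-1/2})$. Comparing the values of the criterion at $\widehat\beta$ and $\beta_0$ gives $|T(\widehat\beta)-T(\beta_0)|=O_P(n^{-1/2})$, and the result follows. \qed

\end{document}
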